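# Characterising Finite Distributions via Entropies by Counting Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thakor, Chan and Grant showed that the joint entropies of a finite random vector and its binary partition variables determine its distribution up to relabelling, among vectors whose support is no larger. We prove this by a single count of pairs of outcomes. For a support of size $n$, the proof needs only $n$ of the $2^{n-1}-1$ partition variables. The support constraint is used in the original proof but omitted from the printed vector theorem, and an example with $n=3$ shows that the theorem is false without it. With four additional auxiliary variables, the characterisation holds with no such constraint.

## I. Introduction

The entropy of a coin reveals its bias, though not which face is favoured. Indeed, the function $h_b(p)=-p\log p-(1-p)\log(1-p)$ satisfies

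$$h_b(p)=h_b(q)\iff p=q\ \text{ or }\ p+q=1. \tag{1}$$

A random variable with more outcomes can be described by several coins, one indicating each outcome. A list of entropies, however, does not say which variables are indicators. *Can that be deduced from the entropies as well?*

The question comes from network coding. Linear programming bounds see correlated sources only through joint entropies, and auxiliary variables that describe the correlation can tighten these bounds. With this motivation, Thakor, Chan and Grant attached an auxiliary variable to every binary partition of the support. They treated scalars in [2] and general finite random vectors in [1], with a longer account in [3].

Their argument has several stages. Given variables with the same entropies as the partition variables, it shows that they are binary and that they exhaust all partitions. It then sorts the probabilities and finds the indicators by successive entropy minimisations, treating ties and the largest mass separately. Finally, it identifies all the remaining partition variables and uses them to recover the coordinates.

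We instead count the pairs of outcomes that each variable tells apart. On $n$ outcomes, a nonconstant function separates at least $n-1$ pairs, with equality only for an indicator. The entropy conditions force equality for all $n$ candidate indicators at once. The same pairs then reveal the coordinates. No result of [1]–[3] is used.

One hypothesis needs comment. The scalar theorem [1, Theorem 2] assumes that the competing variable has a support no larger than the given one. The vector theorem [1, Theorem 3] does not repeat this assumption. Its proof nevertheless invokes the scalar theorem, and [3, Section IV] describes the characterisation as subject to a cardinality constraint. We state the assumption explicitly. Example 1 shows that the printed statement is false without it, and Theorem 3 shows how to enforce it through entropies.

Describing a partition by the pairs it separates is a familiar idea, developed for instance by Ellerman [4]. The additional variables in Theorem 3 combine two classical devices: the uniform triple of Zhang and Yeung [5] and Shannon's bound on the number of keys in a perfect cipher [6]. In related work, Li [7] expresses cardinality constraints in the first-order theory of independence. Salek and Smith [8] use uniform triples and an extra fair bit to identify a joint law from entropy equalities. Their auxiliary variables carry additional randomness, whereas those in Theorems 1 and 2 are functions of the given vector.

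## II. Main Results

All random variables are discrete, and logarithms are to base two.

### A. Random Scalar Case

Let $X$ have finite support $\mathcal X$ of size $n$. The *binary partition random variables* of [1] record, for each partition of $\mathcal X$ into two nonempty parts, which part contains $X$. We need only those for which one part is a singleton.

**Definition 1 (Indicator Variables).** For $z\in\mathcal X$, let

$$A_z=\begin{cases}1&\text{if }X=z,\\0&\text{otherwise.}\end{cases}$$

For $\Delta\subseteq\mathcal X$, write $A_\Delta$ for the tuple $(A_z,\ z\in\Delta)$. The same notation applies to other indexed families.

**Theorem 1 (Random Scalar Case).** *Let $X$ have finite support $\mathcal X$ of size $n\ge3$, and let $X^*$ have support $\mathcal X^*$ of size at most $n$. Suppose that $(B_z,\ z\in\mathcal X)$ are functions of $X^*$ with*

$$H(B_\Delta)=H(A_\Delta)\qquad\text{for all }\Delta\subseteq\mathcal X. \tag{2}$$

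*Then there is a bijection $\sigma:\mathcal X\to\mathcal X^*$ such that, for every $z\in\mathcal X$,*

1. *$B_z$ is the indicator of the event $X^*=\sigma(z)$, up to renaming its values;*
2. *$\Pr(X=z)=\Pr(X^*=\sigma(z))$.*

*Proof:* See Appendix A. ∎

### B. Random Vector Case

For vectors, a bijection between supports is not enough. It must act on each coordinate separately.

**Theorem 2 (Random Vector).** *Let $X=(X_1,\dots,X_M)$ have finite support $\mathcal X$ of size $n\ge3$, and let $X^*=(X^*_1,\dots,X^*_M)$ have support of size at most $n$. Suppose that random variables $(B_z,\ z\in\mathcal X)$ satisfy*

$$H(B_\Delta,X^*_\tau)=H(A_\Delta,X_\tau) \tag{3}$$

*for all $\Delta\subseteq\mathcal X$ and $\tau\subseteq\{1,\dots,M\}$. Then there are bijections $\sigma_m$ from the support of $X_m$ to that of $X^*_m$ such that*

$$\Pr\big(X=(x_1,\dots,x_M)\big)=\Pr\big(X^*=(\sigma_1(x_1),\dots,\sigma_M(x_M))\big) \tag{4}$$

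*for all $x_1,\dots,x_M$ in the supports of the respective coordinates.*

*Proof:* See Appendix B. ∎

**Remark 1.** In [1], the entropy equalities are assumed for all binary partition variables. They include (2) and (3), so our entropy hypotheses are weaker. As in [1], the support need not be a product set, and nothing is assumed about the alphabets of the $B_z$.

**Remark 2.** Both conclusions also hold for $n\le2$. The case $n=1$ is trivial. For $n=2$, each $B_z$ is a nonconstant function of $X^*$, so $X^*$ is binary with entropy $H(X)$ and (1) applies. Each coordinate is then constant or injective on the support, according as its entropy is zero or positive.

The support constraint cannot simply be deleted, even if all binary partition variables are used.

**Example 1.** Let $X=(X_1,X_2)$ be uniform on the points $(1,0)$, $(0,1)$, $(0,0)$, and call their indicators $A_1,A_2,A_3$. These are all the binary partition variables, and $X=(A_1,A_2)$. Each has entropy $\log3-\frac23$. Any two or three have joint entropy $\log3$.

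Choose $W$ on $\{0,1,2\}$ with

$$\Pr(W=0)=\tfrac1{48},\qquad H(W)=\log3-\tfrac43=0.251\ldots$$

Such a $W$ exists by continuity: as the remaining mass is shared between $1$ and $2$, the entropy ranges from $h_b(1/48)<0.15$ to more than $1$.

Let $V_1,V_2$ be uniform strings of $32$ bits, with $W,V_1,V_2$ mutually independent, and put $V_3=V_1\oplus V_2$. Let $B_i=(W,V_i)$ when $W=0$, and $B_i=(W,\mathbf 0)$ otherwise. For $i\ne j$,

$$H(B_i)=H(W)+\tfrac{32}{48}=\log3-\tfrac23,$$

$$H(B_i,B_j)=H(B_1,B_2,B_3)=H(W)+\tfrac{64}{48}=\log3.$$

Thus $X^*=(B_1,B_2)$ satisfies every entropy equality in [1, Theorem 3]. Yet $X^*$ has more than $2^{64}$ outcomes, while $X$ has three.

### C. Application: Enforcing the Support Constraint

Four more auxiliary variables make the constraint a consequence of the entropies. Fix a bijection $\iota:\mathcal X\to\mathbb Z_n$. Let $K_1,K_2$ be uniform on $\mathbb Z_n$, with $X,K_1,K_2$ mutually independent, and put

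$$K_3=K_1+K_2,\qquad K_4=K_1+\iota(X).$$

**Theorem 3 (Unrestricted Alphabets).** *Let $X=(X_1,\dots,X_M)$ have finite support $\mathcal X$ of size $n\ge3$. Suppose that every subfamily of*

$$(X^*_1,\dots,X^*_M;\ B_z,\ z\in\mathcal X;\ L_1,\dots,L_4)$$

*has the same joint entropy as the corresponding subfamily of*

$$(X_1,\dots,X_M;\ A_z,\ z\in\mathcal X;\ K_1,\dots,K_4).$$

*Then the conclusion of Theorem 2 holds, with no assumption on the support of $X^*$.*

*Proof:* See Appendix C. ∎

## III. Conclusion

For a random vector with finitely many outcomes, say $n$, the joint entropies of its coordinates and $n$ indicators determine its distribution up to relabelling, among vectors with at most $n$ outcomes. With $n+4$ auxiliary variables, they determine it among all discrete vectors. This answers the question in [1] of whether exponentially many auxiliary variables are needed.

Two questions are left open. What is the least number of auxiliary variables that suffices? Example 1 has $n=3$; for which distributions with $n\ge4$ do the binary partition variables alone enforce the support constraint?

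## Appendix A: Scalar Case

A *pair* is a set of two distinct points. A function *separates* a pair if it takes different values at its two points. Recall that $H(F\mid G)=0$ exactly when $F$ is a function of $G$.

*Proof of Theorem 1:* Regard each $B_z$ as a function on $\mathcal X^*$.

**Matching the pairs.** Let $e=\{x,x'\}$ be a pair in $\mathcal X$, with complement $e^c$. The variable $A_x$ is not a function of $A_{e^c}$, since it separates $e$ and $A_{e^c}$ does not. It is a function of $(A_{e^c},A_{x'})$, since the indicators sum to one. By (2), both statements hold with $B$ in place of $A$.

By the first statement, we can choose a pair $e^*$ in $\mathcal X^*$ separated by $B_x$ but not by $B_{e^c}$. By the second, $B_{x'}$ also separates $e^*$. Hence

$$B_z\text{ separates }e^*\iff z\in e. \tag{5}$$

In particular, $e\mapsto e^*$ is injective. As $|\mathcal X^*|\le n$, it follows that $|\mathcal X^*|=n$ and that this map is a bijection between the pairs of $\mathcal X$ and those of $\mathcal X^*$.

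**Counting.** By (5), each $B_z$ therefore separates exactly $n-1$ pairs. It is not constant, so a smallest nonempty level set of $B_z$ has size $k\le n/2$. The pairs with exactly one point in this set are all separated, and their number is

$$k(n-k)=(n-1)+(k-1)(n-k-1).$$

Since $n-k-1>0$, we must have $k=1$, and no other pair is separated. Thus $B_z$ is, up to renaming its values, the indicator of a point $\sigma(z)$.

Given $z\ne z'$, some pair $e$ contains $z$ but not $z'$, because $n\ge3$. By (5), $e^*$ contains $\sigma(z)$ but not $\sigma(z')$. So $\sigma$ is injective, and hence bijective.

**Probabilities.** Put $p(z)=\Pr(X=z)$ and $q(z)=\Pr(X^*=\sigma(z))$. Since $H(A_z)=H(B_z)$, (1) gives $p(z)+q(z)=1$ wherever $p(z)\ne q(z)$. If the distributions $p$ and $q$ differed, they would differ at two or more points. Two such points would carry the entire mass $2$ of $p+q$, although $p$ is positive at a third point. Therefore $p=q$. ∎

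## Appendix B: Vector Case

*Proof of Theorem 2:* By (3), $H(B_z\mid X^*)=H(A_z\mid X)=0$. Theorem 1 therefore applies and gives a bijection $\sigma:\mathcal X\to\mathcal X^*$.

Let $e=\{x,x'\}$ be a pair in $\mathcal X$. The only pair not separated by $A_{e^c}$ is $e$. By part 1 of Theorem 1, the only pair not separated by $B_{e^c}$ is $\{\sigma(x),\sigma(x')\}$. For each coordinate $m$, using (3) in the middle step,

$$x_m=x'_m\iff H(X_m\mid A_{e^c})=0\iff H(X^*_m\mid B_{e^c})=0\iff\sigma(x)_m=\sigma(x')_m.$$

Hence $\sigma_m(x_m)\triangleq\sigma(x)_m$ is well defined and injective on the support of $X_m$. It is onto the support of $X^*_m$ because $\sigma$ is onto $\mathcal X^*$.

The injective map $\sigma_1\times\dots\times\sigma_M$ agrees with $\sigma$ on $\mathcal X$, where (4) is part 2 of Theorem 1. It sends points outside $\mathcal X$ to points outside $\mathcal X^*$, and for these both sides of (4) vanish. ∎

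## Appendix C: Unrestricted Alphabets

*Proof of Theorem 3:* By Theorem 2, it suffices to show that $X^*$ takes at most $n$ values. Independence and functional dependence are entropy equalities, so they pass from one family to the other.

First, following [5], note that $L_1,L_2,L_3$ are pairwise independent and that any two determine the third. Any values $a$ of $L_1$ and $b$ of $L_2$ thus occur together, with some value $c$ of $L_3$, and

$$\Pr(L_1=a)\Pr(L_3=c)=\Pr(L_1=a,L_2=b,L_3=c)=\Pr(L_2=b)\Pr(L_3=c).$$

So $\Pr(L_1=a)=\Pr(L_2=b)$ for all such $a$ and $b$, and $L_1$ is uniform. Its entropy is $\log n$, so it takes exactly $n$ values.

Next, following [6], note that $X$ is independent of $K_4$ and is a function of $(K_1,K_4)$. Hence $X^*$ is independent of $L_4$, and $X^*=f(L_1,L_4)$ for some $f$. Fix a value $d$ of $L_4$. By independence, every value of $X^*$ occurs together with $d$, and so equals $f(a,d)$ for one of the $n$ values $a$ of $L_1$. ∎
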